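\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{cor}{Corollary}[section]
\theoremstyle{remark}
\newtheorem{rem}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\law}{\mathcal{L}}
\newcommand{\I}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\var}{\operatorname{var}}

\title{Degenerate $U$- and $V$-statistics without smoothness:\\
Mixing and consistency of the residual bootstrap}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The residual bootstrap drives a time series model by discrete innovations, and the resulting process is in general not mixing. We show that it nevertheless satisfies the blocking inequality of an absolutely regular process for every test function that does not depend on the data. Only geometric ergodicity of the original process and a growth bound are required. The model need not be contracting or even continuous. We deduce that the unsmoothed residual bootstrap is consistent for sample means and for degenerate $U$- and $V$-statistics of degree two with merely measurable kernels. The result is uniform in the kernel and covers the weighted chi-square regime, the normal regime and the transition between them. Applications to threshold autoregressions and to specification tests with fixed or vanishing bandwidth are given.
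\end{abstract}

\section{Introduction}

Many time series models are recursions
\begin{equation}\label{model}
X_t=F(X_{t-1},\eps_t)
\end{equation}
with i.i.d.\ innovations. The usual way to obtain critical values in such a model is to run the recursion again, with innovations drawn with replacement from the residuals. This is particularly useful for test statistics of degenerate $U$- or $V$-type, whose limits depend on infinitely many unknown quantities.

There is a well-known obstacle to justifying the method. The bootstrap innovations are discrete, and a recursion with discrete innovations need not be mixing; see Andrews \cite{And}. Two ways around it have been developed. One may smooth the residuals, as in Franke, Kreiss, Mammen and Neumann \cite{FKMN}, which changes the procedure. Or one may replace mixing by a weaker notion that involves only special test functions; see Bickel and B\"uhlmann \cite{BB} and Neumann and Paparoditis \cite{NP}. Leucht \cite{Leu} took the second route for degenerate $U$- and $V$-statistics. Her theorem needs a fixed, locally Lipschitz kernel and $\tau$-dependence of the bootstrap process, which is verified by contraction. This leaves out threshold models, kernels built from indicators, and kernels with a vanishing bandwidth.

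We show that these restrictions can be dropped when the original process is geometrically ergodic. No dependence condition has to be checked for the bootstrap process. Our first main result, Theorem~\ref{t.mix}, implies that
\begin{equation}\label{weakbeta}
\sup_{|\Phi|\le1}\ \E\,\bigl|\E^*\Phi(\text{past},\text{future})-\E^*\Phi(\text{past},\text{independent copy of the future})\bigr|
\end{equation}
decays faster than every power of the sample size $n$ if past and future are $\log^2n$ steps apart. Here $\E^*$ is the conditional expectation given the data and $\Phi$ is any measurable function. With the supremum inside the expectation, \eqref{weakbeta} would be twice the expected $\beta$-mixing coefficient of the bootstrap process, which need not be small at any lag. Blocking arguments, however, can be arranged to use one function $\Phi$ at a time.

The reason for \eqref{weakbeta} is as follows. In a fixed number of bootstrap paths, a positive fraction of the residuals is drawn exactly once. If we condition on the resampling indices and on the residuals that are drawn repeatedly, the others still have the true innovation law. Runs of such residuals make the chain forget its past in total variation. The square of a bootstrap expectation is an expectation over two paths, so this forgetting carries over to the conditional law given the data.

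Our second main result, Theorems~\ref{t.boot} and \ref{t.est}, is bootstrap consistency for arbitrary measurable kernels, which may change with $n$. Their supremum norm may exceed the standard deviation of the statistic by a factor $n^{1/2-\delta}$, and the exponent $1/2$ is best possible. Estimated parameters are allowed if they are rounded to $O(\log n)$ digits. Some restriction of this kind is necessary. Our theory does not contain that of \cite{Leu}, which also covers observations that are themselves not mixing.

Section~\ref{S2} reviews earlier work and gives a uniform approximation for the original statistics. The bootstrap is studied in Section~\ref{S3}, and two applications follow in Section~\ref{S4}. The proofs are collected in Section~\ref{S5}.

\section{Approximating distributions of $U$- and $V$-statistics}\label{S2}

\subsection{Earlier work}

For i.i.d.\ data, Arcones and Gin\'e \cite{AG} and Dehling and Mikosch \cite{DM} proved that Efron's bootstrap is consistent for degenerate $U$-statistics under moment conditions alone, provided that the kernel is recentered under the bootstrap law. Efron's bootstrap for kernels that depend on $n$ is studied in \cite{Gen}.

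The bootstrap results for time series that we know impose more structure on the kernel. Besides \cite{Leu}, Leucht and Neumann \cite{LNa} treated model-based methods for continuous positive semidefinite kernels with a martingale property. The dependent wild bootstrap \cite{LNb} and the block bootstrap of Dehling, Sharipov and Wendler \cite{DSW} were justified for Lipschitz, positive semidefinite kernels. Li, Xu and Zhou \cite{LXZ} recently validated a residual bootstrap for a particular kernel test of serial independence. For threshold autoregressions, Giannerini, Goracci and Rahbek \cite{GGR} justified a bootstrap test of the null hypothesis of linearity.

More is known about the original statistics. Moment bounds for measurable kernels under absolute regularity go back to Yoshihara \cite{Yos}; see Giraudo \cite{Gir} for recent versions. Martingale decompositions like the one below appear in Atchad\'e and Cattaneo \cite{AC} and Denker and Gordin \cite{DG}. For independent data, approximations that bridge the chi-square and normal regimes follow from Lindeberg's method; see Rotar' \cite{Rot} and Huang, Liu, Duncan and Gandy \cite{HLDG}. Theorem~\ref{t.orig} combines these tools. It identifies the law that the bootstrap has to reproduce.

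\subsection{Main result}

Let $\X$ and $\mathcal E$ be standard Borel spaces, let $F:\X\times\mathcal E\to\X$ be measurable, and let the innovations have law $\mu$. Write $P$ for the transition kernel of \eqref{model} and fix a point $x_0\in\X$. For a signed measure $\lambda$, put $\|\lambda\|=|\lambda|(\X)$ and $\|\lambda\|_V=\int V\,d|\lambda|$. We assume

\begin{itemize}
\item[(A1)] There are measurable $V:\X\to[1,\infty)$ and $W:\mathcal E\to[1,\infty)$, a probability measure $\pi$, and constants $\rho\in(0,1)$ and $C_0\ge\max\{\int V d\pi,\int W d\mu,V(x_0)\}$ such that
\begin{itemize}
\item[(i)] $\|\delta_xP^j-\pi\|_V\le C_0\rho^jV(x)$ for all $x\in\X$ and $j\ge0$;
\item[(ii)] $V(F(x,e))\le W(e)V(x)$ for all $x\in\X$ and $e\in\mathcal E$.
\end{itemize}
\end{itemize}

Part (i) is the usual $V$-geometric ergodicity. Part (ii) limits the effect of a single step. The observed chain $(X_t)$ is stationary with marginal law $\pi$. Its state may contain several lags of a time series.

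Let $f:\X\to\mathbb R$ and a symmetric $h:\X^2\to\mathbb R$ be measurable and, for the moment, bounded. We write $f(\lambda)=\int f\,d\lambda$ and $h(\lambda,\lambda')=\iint h\,d\lambda\,d\lambda'$. The centered versions are $f_\pi(x)=f(\delta_x-\pi)$ and $h_\pi(x,y)=h(\delta_x-\pi,\delta_y-\pi)$. We study
\begin{equation}\label{Tn}
T_n=T_n(f,h)=\frac1{\sqrt n}\sum_{t=1}^nf_\pi(X_t)+\frac1n\sum_{1\le s\ne t\le n}h_\pi(X_s,X_t).
\end{equation}
For $f=0$ this is $n$ times a degenerate $U$-statistic. For $h=0$ it is a normalized sample mean.

To describe the approximating law, define the signed measure
\[
d(x,y)=\sum_{j\ge0}(\delta_yP^j-\delta_xP^{j+1}),
\]
and put $f^\sharp(z)=f(d(z))$ and $h^\sharp(z,z')=h(d(z),d(z'))$ for $z,z'\in\X^2$. These functions are square integrable with respect to the law $\Pi$ of $(X_0,X_1)$ and to $\Pi\otimes\Pi$, by Lemma~\ref{l.mart}. Set
\[
Z=Z(f,h)=\kappa+\mathcal I_1(f^\sharp)+\mathcal I_2(h^\sharp),\qquad \kappa=2\sum_{k\ge1}\E h_\pi(X_0,X_k),
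\]
where $\mathcal I_1,\mathcal I_2$ are the Wiener--It\^o integrals over $L_2(\Pi)$. Thus $\mathcal I_1(f^\sharp)$ is normal, and $\mathcal I_2(h^\sharp)=\sum_j\lambda_j(N_j^2-1)$ with independent standard normal $N_j$ and the eigenvalues $\lambda_j$ of $h^\sharp$. Finally, let
\[
\tau^2=\var Z=\|f^\sharp\|_2^2+2\|h^\sharp\|_2^2,\qquad
\sigma^2=\E f_\pi(X_0)^2+\sup_{k\ge1}\E h_\pi(X_0,X_k)^2 .
\]
For $\delta\in(0,1/2)$, let $\K_n(\delta)$ be the class of all pairs $(f,h)$ with
\[
\tau>0,\qquad \sigma\le\tau/\delta,\qquad \|f\|_\infty+\|h\|_\infty\le n^{1/2-\delta}\tau .
\]
Every fixed bounded pair with $\tau>0$ belongs to $\K_n(\delta)$ for small $\delta$ and large $n$.

\begin{thm}\label{t.orig}
Under \textup{(A1)} there are $C,c>0$, depending only on $C_0,\rho,\delta$, such that
\[
\sup_{(f,h)\in\K_n(\delta)}\ \sup_x|\Prob(T_n\le x)-\Prob(Z\le x)|\le Cn^{-c}.
\]
\end{thm}

\begin{rem}\label{r.V}
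The $V$-statistic is obtained by including the terms $s=t$ in \eqref{Tn}. Theorems~\ref{t.orig}, \ref{t.boot} and \ref{t.est} hold for it as well, with $\E h_\pi(X_0,X_0)$ added to $\kappa$. The proofs cover both cases.
\end{rem}

\section{Mixing and consistency of the residual bootstrap}\label{S3}

Suppose first that $F$ is known and that $\eps_1,\dots,\eps_n$ can be recovered from the data. Choose an integer burn-in length $n_0$ with $\log^2n\le n_0\le n$. A \emph{bootstrap path} is given by
\[
X^*_{-n_0}=x_0,\qquad X_t^*=F(X_{t-1}^*,\eps_{I_t}),\quad -n_0<t\le n,
\]
where the indices $I_t$ are i.i.d.\ uniform on $\{1,\dots,n\}$ and independent of the data. Different paths use independent indices.

Given a deterministic set of \emph{cut times}, the \emph{reset path} $\widetilde X$ is built from the same indices in the same way, except that $\widetilde X_{t+1}=F(x_0,\eps_{I_{t+1}})$ whenever $t$ is a cut time. Given the data, the pieces of $\widetilde X$ between consecutive cuts are independent.

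\begin{thm}\label{t.mix}
Assume \textup{(A1)}, fix $k\in\mathbb N$, and let $r$ be an integer with $\log n\le r\le n^{1/4}$. Consider $k$ bootstrap paths. Each has its own set of cut times, which are at least $r$ apart. Let $\Phi$ be a measurable function of $k$ paths, with $|\Phi|\le1$, that does not depend on the coordinates $t+1,\dots,t+r-1$ of a path with a cut at $t$. Then
\[
\E\Bigl[\E^*\Phi(X^{*1},\dots,X^{*k})-\E^*\Phi(\widetilde X^{1},\dots,\widetilde X^{k})\Bigr]^2\le Cn^2\exp\bigl(-c\sqrt{r\log n}\bigr),
\]
where $C,c>0$ depend only on $C_0,\rho,k$.
\end{thm}

The claim about \eqref{weakbeta} follows by cutting two paths at the same time.

\begin{rem}
The function $\Phi$ must not depend on the data in an arbitrary way. Let $X_t=X_{t-1}/2+\eps_t$ with normal innovations and $x_0=0$. Almost surely, $\eps_1,\dots,\eps_n$ are linearly independent over the rationals. Given the data, $X_n^*$ then determines all indices and hence the entire path. So the conditional mixing coefficients do not decay at all.
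\end{rem}

Put $\pi^*=n^{-1}\sum_{t=1}^n\law^*(X_t^*)$, where $\law^*$ denotes the law given the data. The bootstrap statistic $T_n^*=T_n^*(f,h)$ is defined by \eqref{Tn} with $X_t^*$ and $\pi^*$ in place of $X_t$ and $\pi$. This is the recentering used in \cite{AG,DM,Leu}. We measure the bootstrap error by
\[
\Delta_n(f,h)=\sup_x\bigl|\Prob^*(T_n^*\le x)-\Prob(T_n\le x)\bigr| .
\]

\begin{thm}\label{t.boot}
Under \textup{(A1)}, for all $\delta\in(0,1/2)$ and $\eta,A>0$,
\[
\sup_{(f,h)\in\K_n(\delta)}\Prob\bigl(\Delta_n(f,h)>\eta\bigr)=O(n^{-A}).
\]
\end{thm}

\begin{rem}
The factor $n^{1/2-\delta}$ cannot be replaced by a multiple of $n^{1/2}$. Let $X_t=\eps_t$ be uniform on $[0,1]$, $f=\I_{[0,1/n]}$ and $h=0$. Then $\tau=\sigma\sim n^{-1/2}$, and $\sqrt n\,T_n$ has a centered Poisson limit. But $T_n^*\equiv0$ with probability tending to $1/e$.
\end{rem}

We turn to estimated models. Let $F=F_{\theta_0}$ belong to a family $(F_\theta)$ with transition kernels $P_\theta$. The bootstrap is now run with $F_{\hat\theta}$ and with residuals $\hat\eps=(\hat\eps_1,\dots,\hat\eps_n)$, which may have been recentered. Let $H(Q,Q')^2=\int(\sqrt{dQ}-\sqrt{dQ'})^2$. We assume

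\begin{itemize}
\item[(A1$^*$)] All $F_\theta$ satisfy (A1) with the same $V,x_0,C_0,\rho$. There are $A_0<\infty$, deterministic sets $\Theta_n$ and events $\Omega_n$ with $\Prob(\Omega_n)\to1$ such that
\begin{itemize}
\item[(i)] $|\Theta_n|\le n^{A_0}$, and $\hat\theta\in\Theta_n$ on $\Omega_n$;
\item[(ii)] $\Prob(\Omega_n\cap\{\hat\eps\in D\})\le n^{A_0}\mu^{\otimes n}(D)$ for all measurable $D$;
\item[(iii)] $\gamma_n^2:=\max_{\theta\in\Theta_n}\int H(\delta_xP_\theta,\delta_xP)^2\,\pi(dx)\le n^{-1+o(1)}$.
\end{itemize}
\end{itemize}

Part (i) is a very fine version of Le Cam's discretization of estimators; cf.\ Kreiss \cite{Kre}. Part (ii) holds if the likelihood of the true model exceeds that of the fitted one by at most a power of $n$; see Section~\ref{S4}. Part (iii) asks for the parametric rate, up to a factor $n^{o(1)}$.

\begin{thm}\label{t.est}
Assume \textup{(A1$^*$)}, and let $\K_n'\subseteq\K_n(\delta)$ be deterministic with $|\K_n'|\le n^{A_0}$. Then $\max_{(f,h)\in\K_n'}\Delta_n(f,h)\to0$ in probability.
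\end{thm}

\begin{rem}
Rounding cannot be dispensed with in general. Let $X_t=\eps_t$ be normal, and let $O$ be an open dense set with $\mu(O)<1$. The shifts $a$ such that $\eps_t-a\in O$ for all $t\le n$ form an open dense set. Recenter the residuals by such a shift, as close to their mean as desired. Then $T_n^*(\I_O,0)\equiv0$.
\end{rem}

For a fixed unbounded kernel, a moment condition on the original process suffices if the kernel is truncated in the bootstrap statistic.

\begin{cor}\label{c.mom}
Assume \textup{(A1)} and $\E|f(X_0)|^\nu+\sup_{k\ge1}\E|h(X_0,X_k)|^\nu<\infty$ for some $\nu>2$. Let $f_n,h_n$ be the truncations of $f,h$ at $\pm n^{1/4}$. Then $Z(f_n,h_n)$ has a limit $Z$ in $L_2$, and $T_n(f,h)\to Z$ in distribution. If $\var Z>0$ and \textup{(A1$^*$)} holds, then
\[
\sup_x\bigl|\Prob^*(T_n^*(f_n,h_n)\le x)-\Prob(T_n(f,h)\le x)\bigr|\to0\quad\text{in probability.}
\]
\end{cor}

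\section{Applications to discontinuous autoregressions}\label{S4}

Let $Y_t=g(Y_{t-1})+\eps_t$, where $g$ is measurable and $|g(y)|\le a_1|y|+a_0$ with $a_1<1$. We assume

\begin{itemize}
\item[(A2)] The innovations are centered, $\E|\eps_1|^\nu<\infty$ for some $\nu>4$, and they have a positive density $p$ such that $(\log p)''$ is bounded.
\end{itemize}

This includes normal and logistic laws, and Student laws with more than four degrees of freedom. The score $\psi=p'/p$ grows at most linearly, so $\psi(\eps_1)$ is centered with finite variance. Also, $p(e)\le C\,\Prob(|\eps_1-e|\le1)$ by Taylor's formula, so $(1+e^2)p(e)$ is bounded.

Take $X_t=(Y_t,\dots,Y_{t-q+1})$ for any $q\ge1$, and $V(x)=1+\max_i|x_i|$. Then (A1)(ii) holds with $W(e)=1+a_0+|e|$. Moreover, $P^qV\le a_1V+C$, and the density of $P^q$ is bounded below on compact sets. Harris' theorem \cite{HM} gives (A1)(i), with constants that depend on $g$ only through $a_0,a_1$. The density of $Y_t$ is positive and bounded.

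Suppose that $\hat\eps_t=Y_t-\hat g(Y_{t-1})$, where $\hat g$ lies in a deterministic set of polynomial size with probability tending to one. For a fixed $\tilde g$ and given $Y_0$, the map from $(Y_t)_{t=1}^n$ to $(Y_t-\tilde g(Y_{t-1}))_{t=1}^n$ preserves Lebesgue measure. Hence
\[
\Prob\Bigl(\hat g=\tilde g,\ \prod_tp(\eps_t)\le n\prod_tp(\hat\eps_t),\ \hat\eps\in D\Bigr)\le n\,\mu^{\otimes n}(D).
\]
By a Taylor expansion of $\log p$, (A1$^*$)(ii) therefore holds as soon as
\begin{equation}\label{lr}
\Bigl|\sum_t(\hat\eps_t-\eps_t)\psi(\eps_t)\Bigr|+\sum_t(\hat\eps_t-\eps_t)^2=O_{\Prob}(1).
\end{equation}

\subsection{Threshold autoregression}

Let
\[
g_\theta(y)=(\alpha_0+\alpha_1y)\I_{y\le\zeta}+(\beta_0+\beta_1y)\I_{y>\zeta},\qquad |\alpha_1|,|\beta_1|<1 .
\]
Suppose that the coefficients are estimated with error $O_{\Prob}(n^{-1/2})$ and the threshold $\zeta$ with error $O_{\Prob}(n^{-1})$. These are the rates of least squares in the discontinuous case; see Chan \cite{Chan}. Round all estimates to multiples of $n^{-2}$.

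\begin{cor}
Under \textup{(A2)}, the residual bootstrap of the fitted threshold model satisfies \textup{(A1$^*$)}. Thus Theorem~\ref{t.est} and Corollary~\ref{c.mom} apply to it.
\end{cor}

\begin{proof}
Restrict $\theta$ to a small neighbourhood of $\theta_0$. Let $\Theta_n$ consist of the grid points within $n^{-1/2}\log n$ of the true coefficients and within $n^{-1}\log n$ of $\zeta$. Two shifts of $p$ at distance $u$ have $H^2\le\min(2,Cu^2)$, and $Y_t$ has a bounded density. Thus $\gamma_n^2\le Cn^{-1}\log^2n$.

For \eqref{lr}, first change the coefficients and then the threshold. The first change contributes $O_{\Prob}(1)$, because martingales such as $\sum_t\psi(\eps_t)Y_{t-1}\I_{Y_{t-1}\le\zeta}$ are $O_{\Prob}(\sqrt n)$. If $|\hat\zeta-\zeta|\le L/n$, the second contributes at most $C\sum_t(1+|\psi(\eps_t)|)\I_{|Y_{t-1}-\zeta|\le L/n}$, whose expectation is $O(L)$.
\end{proof}

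\subsection{A specification test with arbitrary bandwidth}

To test ${\mathcal H}_0: g=g_0$, put $\eps_t=Y_t-g_0(Y_{t-1})$ and
\[
\Lambda_n=\frac1n\sum_{s\ne t}\eps_s\eps_t\,w\Bigl(\frac{Y_{s-1}-Y_{t-1}}{b_n}\Bigr),
\]
where $w$ is bounded, even and measurable with $0<\int w^2<\infty$. Fan and Li \cite{FL} derived a normal limit for statistics of this type when $b_n\to0$. Leucht \cite{Leu} justified the residual bootstrap for a fixed bandwidth, a Lipschitz $w$ and a Lipschitz contraction $g_0$, assuming of the density $p$ only that it is bounded.

We use her procedure, started at $x_0$ and with the mean of the residuals rounded to a multiple $\hat a$ of $n^{-2}$. That is, $Y_t^*=g_0(Y_{t-1}^*)+\eps_t^*$ with $\eps_t^*=\eps_{I_t}-\hat a$, and $\Lambda_n^*$ is computed from $Y^*$ without any further centering.

\begin{cor}
Assume \textup{(A2)} and $n^{-1+4/\nu+\delta}\le b_n\le1/\delta$ for some $\delta>0$. Under ${\mathcal H}_0$,
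\[
\sup_x|\Prob^*(\Lambda_n^*\le x)-\Prob(\Lambda_n\le x)|\to0\quad\text{in probability,}
\]
and the bootstrap test has asymptotically the prescribed level.
\end{cor}

\begin{proof}
Take $X_t=(Y_t,Y_{t-1})$ and $\Theta_n=\{\theta_0\}$. Since $\hat a=O_{\Prob}(n^{-1/2})$, \eqref{lr} and hence (A1$^*$) hold. Let $h_n$ be the kernel of $\Lambda_n$ with each $\eps$ replaced by $\eps\I_{|\eps|\le n^{1/\nu}}$. With probability tending to one, this changes neither $\Lambda_n$ nor $\Lambda_n^*$. The truncated innovation has mean $m_n=O(n^{-3/4})$, and $\|h_n\|_\infty\le Cn^{2/\nu}$.

In $\E h_n(X_0,X_k)^2$, integrate first over $\eps_k$ and then over $\eps_{k-1}$. As $(1+e^2)p(e)$ is bounded, we get $\sigma^2\le Cb_n$. Now subtract $m_n$ from the truncated innovations. By \eqref{taubound} below, this changes $\tau$ by $O(n^{-3/4}\log^4n)=o(\sqrt{b_n})$. The resulting kernel $\tilde h$ satisfies $\tilde h(\delta_xP,\cdot)=0$, so its $\tau^2$ equals $2\iint\tilde h^2\,d\pi\,d\pi\asymp b_n$. Hence $(0,h_n)\in\K_n(\delta')$ for some $\delta'>0$ and all large $n$.

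It remains to remove the centering. Let $\bar w(y)=\E w((y-Y_0)/b_n)$, so that $\|\bar w\|_\infty\le C\sqrt{b_n}$. If no innovation is truncated,
\[
|T_n(0,h_n)-\Lambda_n|\le2|m_n|\Bigl|\sum_t\eps_t\bar w(Y_{t-1})\Bigr|+Cnm_n^2\sqrt{b_n}=o_{\Prob}(\sqrt{b_n}).
\]
Since $|\E^*\eps_t^*|\le n^{-2}$, also $|T_n^*(0,h_n)-\Lambda_n^*|\le Cn^{-1+1/\nu}=o(\sqrt{b_n})$. Both assertions follow from Theorems~\ref{t.orig} and \ref{t.est} and the anti-concentration bound \eqref{CW}.
\end{proof}

\section{Proofs}\label{S5}

The letters $C,c$ denote positive constants that may change from line to line, and $n$ is large. An event holds \emph{with overwhelming probability} (w.o.p.) if its complement has probability $O(n^{-A})$ for every $A$. A quantity is \emph{negligible} if, for every $A$, it is at most $n^{-A}$ in absolute value w.o.p. Both notions are understood uniformly in all deterministic functions and indices, and in all models with the same $C_0,\rho$. A sum of polynomially many negligible terms is negligible. A \emph{test function} is a function $\varphi$ that is bounded by one together with its first three derivatives.

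We use two classical inequalities. If $U$ is a $U$-statistic of order $d$ in $n$ i.i.d.\ variables, with a $[0,1]$-valued kernel and mean $e$, then Hoeffding's representation \cite{Hoe63} and Bernstein's bound give
\begin{equation}\label{Bern}
\Prob(|U-e|>x)\le2\exp\bigl(-\lfloor n/d\rfloor x^2/(2e+x)\bigr).
\end{equation}
The corresponding $V$-statistic differs from $U$ by at most $d^2/n$. Secondly, by Carbery and Wright \cite{CW}, a Gaussian polynomial $Z$ of degree at most two, or an $L_2$-limit of such, satisfies
\begin{equation}\label{CW}
\sup_x\Prob(|Z-x|\le\epsilon)\le C\sqrt\epsilon\qquad\text{if }\var Z=1 .
\end{equation}

Except in the proof of Theorem~\ref{t.mix}, we put
\[
r=\lceil\log^2n\rceil,\qquad l=\lfloor n^{\delta/10}\rfloor,\qquad M=\lfloor n^{1-\delta}\rfloor .
\]
With this $r$, the difference in Theorem~\ref{t.mix} is negligible for every $\Phi$ that is bounded by a fixed power of $n$. Replacing $(f,h)$ by $(f_\pi,h_\pi)$ does not change $T_n$, $T_n^*$ or $Z$. After division by $\tau$, a pair in $\K_n(\delta)$ may therefore be assumed to satisfy
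\begin{equation}\label{norm}
f=f_\pi,\qquad h=h_\pi,\qquad\|f\|_\infty+\|h\|_\infty\le B:=Cn^{1/2-\delta},\qquad\sigma\le C .
\end{equation}

The following four lemmas are proved in Section~\ref{S52}.

\begin{lem}\label{l.lind}
Let $\xi_1,\dots,\xi_N$ be i.i.d. Let $u$ be a centered function and $v$ a symmetric degenerate kernel, both bounded by $B'$. Put $Y=\mathcal I_1(u)+\mathcal I_2(v)$. For every test function,
\[
\Bigl|\E\varphi\Bigl(N^{-1/2}\sum_au(\xi_a)+N^{-1}\sum_{a\ne b}v(\xi_a,\xi_b)\Bigr)-\E\varphi(Y)\Bigr|\le C(1+\E Y^2)\frac{B'}{\sqrt N}.
\]
\end{lem}

For $y\in\mathcal E^l$, run $x_t=F(x_{t-1},y_t)$ from $x_0$ and let $S(y)=\sum_{t=r+1}^l\delta_{x_t}$. For a law $Q$ on $\mathcal E^l$, put $D_Q=l^{-1/2}(S-\int S\,dQ)$ and define, over $L_2(Q)$,
\[
Z_Q=\mathcal I_1\bigl(f(D_Q(\cdot))\bigr)+\mathcal I_2\bigl(h(D_Q(\cdot),D_Q(\cdot))\bigr),\qquad\tau_Q^2=\E Z_Q^2 .
\]
The integrands are bounded by $4lB\le Cn^{1/2-0.9\delta}$. We need $Q_0=\mu^{\otimes l}$ and $Q_n=\mu_n^{\otimes l}$, where $\mu_n$ is the empirical law of $\eps_1,\dots,\eps_n$. In expectations involving $Z_{Q_n}$, the data are held fixed.

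There is a statistic that approximates $Z_Q$ and does not involve $Q$. For $\xi=(s,y,y')\in\{\pm1\}\times\mathcal E^l\times\mathcal E^l$, let $D^\circ(\xi)=s(S(y)-S(y'))/\sqrt{2l}$, and put
\[
G=M^{-1/2}\sum_{a\le M}f(D^\circ(\xi_a))+M^{-1}\sum_{a\ne b}h(D^\circ(\xi_a),D^\circ(\xi_b)).
\]
Under $\E_Q$, let all signs be fair, all blocks $y,y'$ have law $Q$, and all be independent. The map $u\mapsto s(u(y)-u(y'))/\sqrt2$ is an isometry on the centered functions in $L_2(Q)$, and isometries preserve the laws of Wiener--It\^o integrals. So Lemma~\ref{l.lind} gives, for every $Q$,
\begin{equation}\label{G}
|\E_Q\varphi(G)-\E\varphi(Z_Q)|\le C(1+\tau_Q^2)\,n^{-0.4\delta}.
\end{equation}
For the same reason,
\begin{equation}\label{chi}
\tau_Q^2=\E_Q\,\chi(\xi_1,\xi_2),\qquad\chi(\xi,\xi'):=f(D^\circ(\xi))^2+2h(D^\circ(\xi),D^\circ(\xi'))^2\le Cn^{1-1.8\delta}.
\end{equation}

\begin{lem}\label{l.mart}
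Under \textup{(A1)}, every bounded pair satisfies
\begin{equation}\label{taubound}
\tau\le Cr^2\bigl(\sigma+\rho^{r/2}(\|f\|_\infty+\|h\|_\infty)\bigr).
\end{equation}
Under \eqref{norm}, $Z-\kappa$ and $Z_{Q_0}$ can be coupled with $L_2$-distance at most $Cr^3/\sqrt l$.
\end{lem}

A \emph{configuration} is a list of $q$ points, each consisting of a path number and a time in $\{1,\dots,n\}$. Join two points if they lie on the same path at distance at most $r$, and call the connected components \emph{clusters}. Two configurations are \emph{equivalent} if they have the same clusters, as subsets of $\{1,\dots,q\}$, and the same time differences within each cluster.

\begin{lem}\label{l.fidi}
Assume \textup{(A1)}. Fix $q$ and let $\Phi:\X^q\to[0,1]$ be measurable. Let $e^*$ be the bootstrap expectation of $\Phi$ at a configuration, and $e$ the corresponding expectation for independent stationary chains.
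\begin{itemize}
\item[\textup{(a)}] Passing to an equivalent configuration changes $e^*$ by a negligible amount.
\item[\textup{(b)}] W.o.p., $|e^*-e|\le n^{\delta/2}(\sqrt{e/n}+1/n)$.
\end{itemize}
\end{lem}

\begin{lem}\label{l.res}
Assume \textup{(A1)}, \eqref{norm} and $\tau\le C$. For every test function, w.o.p.\ $\tau_{Q_n}\le C$ and $|\E\varphi(Z_{Q_n})-\E\varphi(Z_{Q_0})|\le Cn^{-\delta/4}$.
\end{lem}

\subsection{Proofs of the main theorems}

\begin{proof}[Proof of Theorem~\ref{t.orig}]
Assume \eqref{norm} and $\tau\le C$. Let $N=\lfloor n/l\rfloor$ and $J_a=\{(a-1)l+r+1,\dots,al\}$ for $a\le N$. Define
\begin{equation}\label{block}
D_a=l^{-1/2}\sum_{t\in J_a}\bigl(\delta_{X_t}-\law(X_t)\bigr),\qquad
\Gamma=N^{-1/2}\sum_af(D_a)+N^{-1}\sum_{a\ne b}h(D_a,D_b).
\end{equation}
Then
\[
T_n-\Gamma=n^{-1/2}\sum_tv_tf(X_t)+n^{-1}\sum_{s\ne t}w_{st}h(X_s,X_t).
\]
The weights are deterministic and bounded by one. They satisfy $n^{-1}\sum|v_t|+n^{-2}\sum|w_{st}|\le Cr/l$, and $w_{st}=1$ for $|s-t|\le r$.

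By (A1)(i), distinct clusters are independent up to an error $C\rho^r$ in total variation. Consider the covariance of $h(X_s,X_t)$ and $h(X_u,X_v)$. By degeneracy, it is negligible if one of the four points is a cluster by itself. It is also negligible if the clusters are $\{s,t\}$ and $\{u,v\}$. In all other cases, each of $u,v$ lies within $3r$ of $s$ or $t$. This leaves $O(r^2)$ pairs $(u,v)$ for each $(s,t)$, and each covariance is at most $C$. The linear terms have negligible covariances beyond lag $r$. Hence $\var(T_n-\Gamma)\le Cr^3/l$. Only the pairs with $|s-t|\le r$ contribute non-negligibly to the mean, which is therefore $\kappa+O(r^2/n)$. Thus
\begin{equation}\label{gap}
\E(T_n-\Gamma-\kappa)^2\le Cr^3/l .
\end{equation}
The diagonal term $n^{-1}\sum_th(X_t,X_t)$ has variance at most $CB^2r/n$, so \eqref{gap} also holds in the setting of Remark~\ref{r.V}.

Now reset the chain to $x_0$ at the times $(a-1)l$. This changes the joint law of the blocks by at most $Cn\rho^r$ and makes them i.i.d. Lemmas~\ref{l.lind} and \ref{l.mart}, with \eqref{gap}, yield
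\begin{equation}\label{smooth}
|\E\varphi(T_n)-\E\varphi(Z)|\le Cn^{-c}
\end{equation}
for all test functions. For $\tau=1$, smooth the indicator of a half-line at scale $\epsilon$. By \eqref{CW}, the Kolmogorov distance is at most $C(\epsilon^{-3}n^{-c}+\sqrt\epsilon)$. Take for $\epsilon$ a small negative power of $n$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t.mix}]
\emph{Step 1: A change of conditioning.}
We remove the conditioning on the data by duplication, a device that goes back to Hoeffding \cite{Hoe52}. Let $Y$ be the difference between $\Phi$ at the $k$ paths and $\Phi$ at their reset versions. Let $Y'$ be the same difference for $k$ further paths. The quantity to be bounded is $\E YY'$.

A \emph{slot} is a pair consisting of one of the $2k$ paths and a time. Call a slot \emph{private} if its index occurs in no other slot. Let $\G$ be generated by all indices and by the innovations in the slots that are not private. Given $\G$, the innovations in the private slots are i.i.d.\ with law $\mu$. So the $2k$ paths, each taken together with its reset version, are conditionally independent. In particular,
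\begin{equation}\label{dup}
\E YY'=\E\bigl[\E(Y|\G)\,\E(Y'|\G)\bigr]\le2\,\E|\E(Y|\G)| .
\end{equation}
Given $\G$, each path is a Markov chain with transition kernels
\[
K_t=P\ \text{ if slot $t$ is private},\qquad K_t(x,\cdot)=\delta_{F(x,\eps_{I_t})}\ \text{ otherwise}.
\]
Fix a path and write $K_{s,t}=K_{s+1}\cdots K_t$. Put
\[
\nu_t=\delta_{x_0}K_{-n_0,t},\qquad\nu_t'=\delta_{x_0}K_{\max(t-r,-n_0),t},\qquad
\omega_t(x)=\|(\delta_x-\delta_{x_0})K_{t,t+r}\| .
\]
Cuts after time $n-r$ have no effect on $\Phi$. Introduce the other cuts one at a time, from the last to the first. When the cut at $t$ is introduced, the state at time $t$ has conditional law $\nu_t$. For the coordinates on which $\Phi$ depends, only the transition from $t$ to $t+r$ changes. Therefore
\begin{equation}\label{cuts}
|\E(Y|\G)|\le\sum_{\text{paths}}\ \sum_{\text{cuts }t}\ \int\omega_t\,d\nu_t .
\end{equation}
The measure $\nu_t$ and the function $\omega_t$ are dependent, because many innovations in $(t,t+r]$ have been used earlier. So we first estimate the local quantity $\ell_t=\int\omega_t\,d\nu_t'$.

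\emph{Step 2: Forgetting within a window.}
The \emph{window} consists of the slots of the path in $(t-r,t+r]$. Call one of them \emph{tied} if its index occurs in another slot of the window, and let $T$ be the number of tied slots. Put $C_1=2C_0$, so that $P^jV\le C_1V$ for all $j$. Choose $m$ with $C_0C_1\rho^m\le1/2$. Fix $\lfloor r/m\rfloor$ disjoint cells of $m$ consecutive slots in $(t,t+r]$. Let $R$ be the number of cells that consist of private slots.

Condition on all indices and on the innovations in the tied slots. The kernels $K_s$ of the other slots of the window are then independent, and each has expectation $P$. Hence the $V$-norm of a signed measure $\lambda$ evolves as follows.
\begin{itemize}
\item A stretch of $j$ untied slots multiplies it in expectation by at most $C_1$, whatever $j$ is. Indeed, $\E\|\lambda K_{s,s+j}\|_V\le\int P^jV\,d|\lambda|$.
\item A tied slot $s$ multiplies it by at most $W(\eps_{I_s})$, by (A1)(ii).
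\item If $\lambda(\X)=0$, a private cell multiplies it by at most $C_0\rho^m$. Indeed, $\lambda P^m=\int(\delta_xP^m-\pi)\,\lambda(dx)$.
\end{itemize}
The tied slots, the private cells and the time $t$ divide the window into at most $T+R+2$ untied stretches. Apply the first two rules to $\delta_{x_0}$ in the first half of the window. Apply all three to $\delta_x-\delta_{x_0}$, whose $V$-norm is at most $2C_0V(x)$, in the second half. This bounds the conditional expectation of $\ell_t$ by
\[
z:=C\,C_1^T\,2^{-R}\prod_{s\text{ tied}}W(\eps_{I_s}).
\]
It is also at most $2$, and $\min(2,z)\le2z^{1/(T+1)}$. By H\"older's inequality, the product of the $T$ factors $W(\eps_{I_s})^{1/(T+1)}$ has expectation at most $C_0$ given the indices. Thus
\begin{equation}\label{local}
\E\ell_t\le C\,\E\,2^{-R/(T+1)} .
\end{equation}

\emph{Step 3: Counting.}
There are at most $4kn$ slots outside the window. The expected number of indices that they leave unused is at least $n(1-1/n)^{4kn}\ge2p_0n$, where $p_0=4^{-4k}/2$. By the bounded differences inequality, this number is at least $p_0n$ with probability at least $1-e^{-cn}$.

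Let $R_0$ count the cells all of whose indices are unused outside the window. Given the outside indices, and on the above event, $R_0$ is binomial with $\lfloor r/m\rfloor$ trials and success probability at least $p_0^m$. So $\Prob(R_0<cr)\le Ce^{-cr}$. Clearly $R\ge R_0-T$.

If $T\ge2j$, at least $j$ slots of the window repeat an earlier index of the window. Hence $\Prob(T\ge2j)\le(4r^2/n)^j\le(4/\sqrt n)^j$. With $j=\lceil\sqrt{r/\log n}\,\rceil$, \eqref{local} gives
\[
\E\ell_t\le C\bigl(2^{-cr/(2j)}+(4/\sqrt n)^j+e^{-cr}\bigr)\le C\exp\bigl(-c\sqrt{r\log n}\bigr).
\]

\emph{Step 4: From the window to the whole past.}
We have $\nu_t=\nu_t'$ for $t\le r-n_0$. Since $\nu_{t+r}=\nu_tK_{t,t+r}$ and $\nu_{t+r}'=\delta_{x_0}K_{t,t+r}$, and since Markov kernels contract the total variation norm,
\[
\|\nu_{t+r}-\nu_{t+r}'\|\le\|\nu_t-\nu_t'\|+\ell_t .
\]
This holds for every realization, so no independence is needed. It follows that
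\[
\int\omega_t\,d\nu_t\le\ell_t+2\|\nu_t-\nu_t'\|\le2\sum_{s\le t}\ell_s .
\]
Insert this in \eqref{cuts} and \eqref{dup}, and use Step 3.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t.boot}]
Assume \eqref{norm} and $\tau\le C$. We show that for every $\eta>0$ and every test function,
\begin{equation}\label{core}
|\E^*\varphi(T_n^*)-\E\varphi(Z)|\le\eta\qquad\text{w.o.p.}
\end{equation}
This suffices. Indeed, let $\tau=1$. By Chebyshev's inequality and \eqref{CW}, the Kolmogorov distance to $Z$ is controlled to any given accuracy by a bounded number of smoothed indicators. Theorem~\ref{t.orig} then replaces $Z$ by $T_n$.

\emph{Step 1: Removing the gaps.}
Let $\Gamma^*$ be given by \eqref{block} with $X_t^*$ and $\law^*(X_t^*)$. Let $\Gamma^{**}$ be the version centered by $\pi^*$ instead. An integral with respect to $\law^*(X_t^*)$ is an expectation over one point of an additional path, and an integral with respect to $\pi^*$ is an average of these. By Lemma~\ref{l.fidi}(a), the time of such a point is immaterial. So $\E^*(\Gamma^*)^2$, $\E^*\Gamma^*\Gamma^{**}$ and $\E^*(\Gamma^{**})^2$ agree term by term up to negligible errors, and $\E^*(\Gamma^*-\Gamma^{**})^2$ is negligible.

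Expand the centering in $f_{\pi^*}$ and $h_{\pi^*}$ in the same way. By Lemma~\ref{l.fidi}(a), any cluster may be moved to a path of its own. A cluster consisting of one point may moreover be given the law $\pi^*$, under which these functions integrate to zero. Thus all means and covariances that were negligible in the proof of \eqref{gap} are negligible for the bootstrap as well.

Next, apply Lemma~\ref{l.fidi}(b) to $f^2/B^2$, $h^2/B^2$ and $(h+B)/(2B)$. W.o.p., the second moments of $f_{\pi^*}(X_t^*)$ and of $h_{\pi^*}(X_s^*,X_t^*)$, $s\ne t$, are at most $C$, and
\[
|\E^*h_{\pi^*}(X_s^*,X_t^*)-\E h(X_s,X_t)|\le Cn^{-\delta/2}\qquad\text{for all }s,t .
\]
The proof of \eqref{gap} now applies to $T_n^*-\Gamma^{**}$, with an additional error $Crn^{-\delta/2}$ in the mean. For the $U$- and the $V$-statistic we obtain
\begin{equation}\label{gapstar}
\E^*(T_n^*-\Gamma^*-\kappa)^2\le Cr^3/l\qquad\text{w.o.p.}
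\end{equation}

\emph{Step 2: Independent blocks.}
Theorem~\ref{t.mix} does not apply to $\varphi(\Gamma^*)$, because the centering depends on the data. Fix $k$, and obtain $\Gamma_k^*$ from $\Gamma^*$ by replacing $\law^*(X_t^*)$ with the empirical law at time $t$ of $k$ additional paths. Then $\Gamma_k^*$ is a deterministic function of $k+1$ paths at the times in $\bigcup_aJ_a$. Likewise, $\E^*(\Gamma^*-\Gamma_k^*)^2$ is the bootstrap expectation of a deterministic, polynomially bounded function of $k+5$ paths at these times. Here two further paths represent the centering in each of the two factors.

Cut all paths at the times $(a-1)l$. Let $\widetilde\Gamma$ and $\widetilde\Gamma_k$ be the corresponding statistics of the reset paths, where $\widetilde\Gamma$ is centered by $\law^*(\widetilde X_t)$. By Theorem~\ref{t.mix}, both
\[
\E^*\varphi(\Gamma_k^*)-\E^*\varphi(\widetilde\Gamma_k)\qquad\text{and}\qquad\E^*(\Gamma^*-\Gamma_k^*)^2-\E^*(\widetilde\Gamma-\widetilde\Gamma_k)^2
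\]
are negligible. Given the data, the centered blocks of all reset paths are independent copies of $D_{Q_n}$ under $Q_n$. By orthogonality,
\[
\E^*(\widetilde\Gamma-\widetilde\Gamma_k)^2\le(2/k+1/k^2)\,\tau_{Q_n}^2 .
\]
Lemma~\ref{l.res} bounds $\tau_{Q_n}$. Hence $|\E^*\varphi(\Gamma^*)-\E^*\varphi(\widetilde\Gamma)|\le C/\sqrt k$ w.o.p., with $C$ independent of $k$.

\emph{Step 3: Conclusion.}
Lemma~\ref{l.lind}, applied given the data, replaces $\widetilde\Gamma$ by $Z_{Q_n}$. Lemma~\ref{l.res} replaces $Z_{Q_n}$ by $Z_{Q_0}$, and Lemma~\ref{l.mart} replaces $Z_{Q_0}$ by $Z-\kappa$. Each replacement costs at most $Cn^{-c}$ w.o.p. Apply Steps 2 and 3 to $\varphi(\cdot+\kappa)$ with a large fixed $k$. Together with \eqref{gapstar}, this proves \eqref{core}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t.est}]
Normalize $(f,h)$ so that \eqref{norm} and $\tau=1$ hold under $\theta_0$. A superscript $\theta$ marks quantities computed in the model $F_\theta$ with innovation law $\mu$. We first compare $Z^\theta$ with $Z$, uniformly in $\theta\in\Theta_n$.

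Start chains with kernels $P_\theta$ and $P$ from $\pi$. Replace $P_\theta$ by $P$ one transition at a time, beginning with the first. The state before the replaced transition always has law $\pi$. So the laws of the first $j$ steps are within Hellinger distance $j\gamma_n$. After $r$ steps, the initial law is forgotten up to a negligible error. Up to such errors, the two laws of $S$ are therefore within $l\gamma_n$. The two stationary laws of $(X_0,X_k)$ are within $Cr\gamma_n$ for all $k$, since for $k>r$ both are negligibly close to products.

For a bounded function $u$, a change of the law by $H$ in Hellinger distance changes the mean and the $L_2$-norm of $u$ by at most $2\|u\|_\infty H$. As $B\gamma_n\le n^{-\delta+o(1)}$, we get $\sigma^\theta\le C$ and $\kappa^\theta-\kappa\to0$. By \eqref{chi}, also $\tau^\theta_{Q_0}-\tau_{Q_0}\to0$. Lemma~\ref{l.mart} then gives $\tau^\theta\to1$.

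The statistic $G$ is a function of signs and of $2M$ independent copies of $S$. So its two laws differ by at most $C\sqrt M\,l\gamma_n+o(1)=o(1)$ in total variation. By \eqref{G} and Lemma~\ref{l.mart},
\[
\E\varphi(Z^\theta)-\E\varphi(Z)\to0,
\]
uniformly in $\theta\in\Theta_n$, in the pair $(f,h)$ and in the test function.

We may thus apply \eqref{core} in the model $F_\theta$. Consider the set of residual vectors for which the bootstrap with $F_\theta$ violates \eqref{core}. Its $\mu^{\otimes n}$-measure is $O(n^{-A})$ for every $A$. Take the union over $\Theta_n$, over $\K_n'$ and over the boundedly many smoothed indicators needed for each pair. By (A1$^*$)(ii), the probability that $\Omega_n$ occurs and $\hat\eps$ lies in this union is $O(n^{3A_0-A})$. We conclude as in the proof of Theorem~\ref{t.boot}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{c.mom}]
Fix $\nu'\in(2,\nu)$ and let $|(f,h)|=\|f(X_0)\|_{\nu'}+\sup_{k\ge1}\|h(X_0,X_k)\|_{\nu'}$. This also dominates the norm of $h$ in $L_{\nu'}(\pi\otimes\pi)$. Order the four times in $\E h_\pi(X_s,X_t)h_\pi(X_u,X_v)$, and let $j$ be the larger of the first and the last spacing. By degeneracy and Yoshihara's decoupling inequality \cite[Lemma 1]{Yos}, the expectation is at most $C\rho^{j(1-2/\nu')}|(f,h)|^2$ in absolute value. At most $Cn^2(j+1)$ quadruples have a given $j$. With the analogous bound for the linear part, we get $\E T_n(f,h)^2\le C|(f,h)|^2$.

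For bounded pairs, \eqref{smooth} and Fatou's lemma then give $\E Z(f,h)^2\le C|(f,h)|^2$. Both $T_n$ and $Z$ are linear in the pair, and $|(f-f_n,h-h_n)|\to0$. So $Z(f_n,h_n)$ converges in $L_2$, and $T_n(f,h)-T_n(f_n,h_n)\to0$ in $L_2$. Now \eqref{smooth} gives the limit law. If $\var Z>0$, then $(f_n,h_n)\in\K_n(\delta)$ for small $\delta$ and large $n$. The last assertion follows from Theorem~\ref{t.est} and \eqref{CW}.
\end{proof}

\subsection{Proofs of auxiliary results}\label{S52}

\begin{proof}[Proof of Lemma~\ref{l.lind}]
Conditioning on finite partitions preserves centering, degeneracy and the bounds, and approximates $u,v$ in $L_2$. So we may assume that the space is finite. Let $Q$ be the law of $\xi_1$. Replace the measures $\delta_{\xi_a}-Q$ one at a time by independent centered Gaussian signed measures $g_a$ with the same covariance. The statistic is affine in the $a$-th measure $\lambda$, with linear part
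\[
L(\lambda)=N^{-1/2}u(\lambda)+2N^{-1}\sum_{b\ne a}v(\lambda,\lambda_b),
\]
where $\lambda_b$ is the current $b$-th measure. By Taylor's formula, one replacement costs at most $\E|L(\delta_{\xi_a}-Q)|^3+\E|L(g_a)|^3$.

Given $\xi_a$, the summands $v(\delta_{\xi_a}-Q,\lambda_b)$ are independent and centered, with variance $\int v(\xi_a,y)^2Q(dy)\le B'^2$. Each is either bounded by $B'$ or normal. Rosenthal's inequality gives
\[
\E|L(\delta_{\xi_a}-Q)|^3\le CB'N^{-3/2}\,\E Y^2 .
\]
Given the other measures, $L(g_a)$ is normal and has the same variance as $L(\delta_{\xi_a}-Q)$. By Jensen's inequality it obeys the same bound.

After all replacements, the statistic equals $Y-N^{-1}\sum_a(v(g_a,g_a)-\E v(g_a,g_a))$, where $Y$ is built from $N^{-1/2}\sum_ag_a$. The subtracted term has variance at most $2B'^2/N$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{l.mart}]
Let $u(x)=\sum_{j\ge1}(\delta_xP^j-\pi)$. Then $d(x,y)=\delta_y-\pi+u(y)-u(x)$, and the measures $d(X_{t-1},X_t)$ are martingale differences. For a bounded function $g$, put $[g]=\|g\|_{L_2(\pi)}+\rho^{r/2}\|g\|_\infty$. The kernel $P$ contracts $L_2(\pi)$, and $\E\|\delta_{X_0}P^j-\pi\|^2\le C\rho^j$. Splitting the series at $j=r$ gives
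\begin{equation}\label{ub}
\|g(u(X_0))\|_2+\|g(d(X_0,X_1))\|_2\le Cr[g].
\end{equation}
Apply this to $f_\pi$, and successively to the two arguments of $h_\pi$. Since $\|d(X_0,X_1)\|$ is square integrable and $\iint h_\pi^2\,d\pi\,d\pi\le\sigma^2$, we obtain \eqref{taubound}.

For the stationary chain,
\[
\sum_{t=r+1}^l(\delta_{X_t}-\pi)=\mathcal M+u(X_r)-u(X_l),\qquad\mathcal M=\sum_{t=r+1}^ld(X_{t-1},X_t),
\]
and $\|g(\mathcal M)\|_2\le Cr\sqrt l\,[g]$. Couple this block with the block started at $x_0$ so that they differ with probability at most $C\rho^r$. Regard all integrands as functions on the probability space of the coupling, or on its square. By \eqref{ub}, applied again to one argument at a time, replacing $D_{Q_0}$ with $\mathcal M/\sqrt l$ changes the two integrands of $Z_{Q_0}$ by at most $Cr^2/\sqrt l$ in $L_2$. Replacing $\sqrt l$ with $\sqrt{l-r}$ costs at most $Cr^3/l$ more.

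Finally, $\phi\mapsto(l-r)^{-1/2}\sum_{t=r+1}^l\phi(X_{t-1},X_t)$ is an isometry on the space of all $\phi\in L_2(\Pi)$ with $\E(\phi(X_0,X_1)|X_0)=0$. This isometry and its tensor square map $f^\sharp$ and $h^\sharp$ to the integrands just obtained. The corresponding integrals therefore have the law of $Z-\kappa$. The It\^o isometry gives the claim.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{l.fidi}]
Place a cut $r$ steps before the first point of each cluster. This is possible because $n_0\ge r$. By Theorem~\ref{t.mix}, resetting changes $e^*$ by a negligible amount. For the reset paths, the clusters are conditionally independent, and their laws depend only on the time differences within them. This proves (a).

The expectation for the reset paths is a $V$-statistic of order at most $qr$ in $\eps_1,\dots,\eps_n$. The associated $U$-statistic has mean $e+O(\rho^r)$ by (A1)(i). So (b) follows from \eqref{Bern}.
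\end{proof}

\begin{proof}[Proof of Lemma~\ref{l.res}]
We compare sampling with and without replacement, as in the theory of subsampling; cf.\ Bickel, G\"otze and van Zwet \cite{BGZ}. By Lemma~\ref{l.mart}, $\tau_{Q_0}\le C$. The function $\chi$ in \eqref{chi} does not depend on the signs, so it is a function of $4l$ innovations. Its $V$-statistic is $\tau_{Q_n}^2$. Let $U$ be its $U$-statistic. By \eqref{Bern}, $U\le C$ w.o.p. Moreover, $|\tau_{Q_n}^2-U|\le Cn^{1-1.8\delta}l^2/n\le Cn^{-1.6\delta}$. This proves the first assertion.

The statistic $G$ uses $L=2Ml$ innovations. Draw indices $i_1,\dots,i_L$ with replacement. Recursively put $i_j'=i_j$ unless $i_j\in\{i_1',\dots,i_{j-1}'\}$, in which case $i_j'$ is drawn uniformly from the remaining indices. Then $(i_j')$ is a sample without replacement, and $\Prob(i_j\ne i_j')\le L/n$. Compute $G$ and $G'$ from the two samples, using the same signs.

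For $a\ne b$, let $\mathcal D$ be the event that the $4l$ indices belonging to $\xi_a,\xi_b$ are not the same in the two samples. Then $\Prob(\mathcal D)\le4lL/n$. The coupling and the event $\mathcal D$ are invariant under relabelling $\{1,\dots,n\}$. So, given $\mathcal D$, the $4l$ primed indices are uniform on the tuples with distinct entries. The same is true of the unprimed ones if we also condition on their being distinct. Hence, w.o.p.,
\[
\E^*\bigl[(\chi(\xi_a,\xi_b)+\chi(\xi_a',\xi_b'))\I_{\mathcal D}\bigr]\le8UlL/n+Cn^{-1.6\delta}\le Cn^{-0.8\delta}.
\]
The signs make the terms of $G-G'$ that belong to different sets $\{a\}$ or $\{a,b\}$ orthogonal. Therefore $\E^*(G-G')^2\le Cn^{-0.8\delta}$ w.o.p.

Now $\E^*\varphi(G)=\E_{Q_n}\varphi(G)$. On the other hand, $\E^*\varphi(G')$ is a $U$-statistic of order $L\le2n^{1-0.9\delta}$ with a bounded kernel and mean $\E_{Q_0}\varphi(G)$. By \eqref{Bern}, it is within $n^{-\delta/4}$ of its mean w.o.p. Applying \eqref{G} to $Q_n$ and to $Q_0$ completes the proof.
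\end{proof}

\end{document}
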